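\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\load}{\operatorname{load}}

\title{Strong Universal Consistency of Online Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency theorem for the online random forest of Denil, Matheson and de Freitas requires a density bounded above and below, two separate data streams, and a minimum leaf size that grows faster than the depth. We remove all three requirements and prove almost sure convergence. For the information gain rule with a nondecreasing threshold for forced splits, the forest is consistent for all distributions with continuous marginals if and only if its fringe is bounded or that threshold tends to infinity. Random tie breaking extends this to every distribution. We also prove polynomial rates of convergence that hold uniformly over input distributions.
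\end{abstract}

\section{Introduction}

Random forests \citep{breiman} use the labels to decide where to split. When data arrive in a stream, each of these decisions is permanent, and memory limits the number of leaves that can search for a split at once. \citet{denil13} designed a forest for this setting and gave the first consistency theorem for online random forests. They assume that the inputs have a density bounded from above and below, that disjoint streams choose the splits and make the predictions, and that the minimum leaf size $\alpha(d)$ at depth $d$ satisfies $\alpha(d)/d\to\infty$. Their conclusion is convergence in probability, and they leave rates as an open problem.

In this paper we determine what the same algorithm needs in order to converge. The density can be replaced by continuous marginals, and by nothing at all if ties are broken at random. A single stream can serve both purposes. The minimum leaf size can be one. What remains is a condition that is both necessary and sufficient: either the number of leaves searching for a split is bounded, or the number of points that forces a split grows with the depth. In particular, the memory bound alone prevents overfitting. Under this condition the risk converges almost surely. We also give what are, to our knowledge, the first convergence rates for the algorithm, both with and without the memory bound.

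\section{Related Work}

The algorithm we study descends from the Hoeffding tree of \citet{domingos}, which is the source of its memory management, and from the online forest of \citet{saffari}. More recently, \citet{amoukou} gave split tests for online trees that control false splits over time. That guarantee concerns individual splits rather than convergence to the Bayes risk.

The strongest risk guarantees for online forests are for Mondrian forests \citep{lakshmi}. \citet{mourtada17} prove that a version with a growing lifetime parameter is consistent in probability for every distribution on the unit cube, and attains the minimax rate for Lipschitz posteriors. Later work adds higher smoothness, adaptivity and oblique cuts \citep{mourtada20,mourtada21,fan}. Mondrian cuts are drawn without looking at the labels. \citet{mourtada17} single out the density assumption and the two streams as limitations of \citet{denil13}. We remove both while keeping splits chosen from the labels, and our universal consistency is almost sure and holds on all of $\R^D$. Our rates, unlike theirs, are not minimax.

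In the offline setting, \citet{biau08} prove universal consistency for simple randomized forests. Results for splits that use the labels include those of \citet{denil14}, \citet{scornet} and \citet{blum}, which rely on sample splitting or on structure in the regression function. Strong consistency of offline variants is studied by \citet{chen} and, with sample splitting and a density bounded above and below, by \citet{bladt}. An offline tree is rebuilt for each sample size, and its parameters may depend on that size. The cellular trees of \citet{cellular} are closer to our setting, because their cells do not know the sample size. They are consistent for continuous marginals, and their use of a chance of stopping at every level has a counterpart in our Lemma~\ref{lem:young}.

We borrow several tools. The square root impurity was used by \citet{kearns} to analyze greedy trees. We apply it to half-spaces instead of labels. Embedding in continuous time \citep{athreya} and summing random characteristics over the nodes of a tree \citep{nerman} are standard devices for branching processes. From \citet{denil13} we take the three step argument that forces a split, and the idea of looking at nodes that draw a single candidate dimension.

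\section{Online Random Forests with Optional Stream Partitioning}
\label{sec:alg}

This section recalls the algorithm of \citet{denil13}, with more freedom in the streams and in the choice of splits. The data $(X_t,Y_t)$ are independent copies of $(X,Y)\in\R^D\times\{1,\dots,c\}$, with $c\ge2$. The parameters are the number of trees $M$, a real $\lambda\ge0$, an integer $m\ge1$, integers $1\le\alpha(d)\le\beta(d)$ for each depth $d\ge0$, and a fringe size $F\in\{1,2,\dots,\infty\}$.

\subsection{Tree Construction}

All trees see the same data and use independent randomness. A tree gives each point an independent mark $I_t\subseteq\{s,e\}$ from a fixed distribution, with $\pi_s=\P(s\in I_t)>0$ and $\pi_e=\P(e\in I_t)>0$. The point is a \emph{structure point} if $s\in I_t$ and an \emph{estimation point} if $e\in I_t$. In the original algorithm each point has exactly one role. Taking $I_t=\{s,e\}$ always gives a forest without stream partitioning. A point with both roles is processed first as an estimation point.

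Nodes are identified with their rectangular cells, and the root is $\R^D$. Only \emph{active} leaves can be split. These form the \emph{fringe}, which initially consists of the root.

\subsection{Leaf Splitting Mechanism}

On activation a leaf $A$ draws $\min(1+\operatorname{Poisson}(\lambda),D)$ distinct dimensions uniformly at random. Each of the next $m$ structure points $x'$ in $A$ creates, for each drawn dimension $j$, a \emph{candidate split} with children $A\cap\{x_j\le x'_j\}$ and $A\cap\{x_j>x'_j\}$. The lifetime of a cell begins when it is created as a candidate child. From then on it counts the labels of the estimation points that fall in it, and it keeps these counts if it becomes a leaf.

Let $A$ have depth $d$. A candidate is \emph{valid} once both of its children have counted at least $\alpha(d)$ points. When a structure point arrives in $A$ and a valid candidate exists, $A$ may be split at a valid candidate. If in addition $A$ has counted at least $\beta(d)$ points, the split is \emph{forced}.

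\subsection{Structural Statistics}

A \emph{rule} decides whether to make an optional split and which valid candidate to use. We allow any measurable function of the depth of the leaf, its inherited counts, its candidates, the ordered list of marked points it has received, and private random bits.

The rule of \citet{denil13} is the \emph{information gain rule} with a threshold $\tau>0$. It uses the valid candidate of largest gain, and makes an optional split when this gain exceeds $\tau$. We compute the gain of a candidate as the empirical mutual information between side and label, over the structure points in $A$ from the one that created the candidate onwards.

\subsection{Prediction}

Let $A_t(x)$ be the leaf containing $x$ at time $t$. For a cell $B$, let $N_t(B)$ be the number of estimation points that have fallen in $B$ during its lifetime, and let $\hat\eta_t(B)$ be their vector of class frequencies. These are updated in inactive as well as active leaves. A tree predicts a class maximizing $\hat\eta_t(A_t(x))$, and the forest takes a plurality vote.

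\subsection{Memory Management}

At most $F$ leaves are active, and an active leaf stays active until it is split. New leaves start inactive. After each split, the free places in the fringe go to the inactive leaves with the largest values of $\hat s=\hat p\,\hat e$. We use the plug-in estimates: $\hat p(B)$ is $N_t(B)$ divided by the number of estimation points the tree has received during the lifetime of $B$, and $\hat e(B)=1-\max_k\hat\eta^k_t(B)$. Thus $\hat s(B)$ is the empirical version of
\[
s(B)=\min_k\P(X\in B,\ Y\ne k).
\]
When $F=\infty$ every leaf is activated as soon as it appears.

\section{Theory}

We now state the results and explain how the proofs fit together. The details are in the appendix.

Write $g_t^{(M)}$ for the forest after $t$ points, $L(g)$ for the probability of error of $g$ given the data and the randomness used in training, and $L^*$ for the Bayes risk. Let $\mu$ be the law of $X$, let $\eta(x)$ be the vector of class posteriors, and let $\|\cdot\|$ be the maximum norm. We say that $X$ has \emph{continuous marginals} if none of its coordinates has an atom. This permits unbounded supports and singular distributions.

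\begin{theorem}
\label{thm:main}
Suppose that $X$ has continuous marginals. Then $L(g_t^{(M)})\to L^*$ almost surely under any one of the following conditions:
\begin{enumerate}
\item[(a)] $F<\infty$, with any rule and any $\alpha$ and $\beta$;
\item[(b)] $\alpha(d)\to\infty$, with any rule;
\item[(c)] $\beta(d)\to\infty$, with the information gain rule and any $\alpha$.
\end{enumerate}
Conversely, let $F=\infty$ and let $\beta$ be bounded. If $Y$ is independent of $X$ with $\P(Y=1)=2/3$ and $\P(Y=2)=1/3$, then for every rule and every $M$ the risk fails to converge to $L^*$ in probability.
\end{theorem}

Part (b) already contains Theorem~1 of \citet{denil13}. Their risk is also averaged over the randomness of the algorithm, and this average converges almost surely by dominated convergence.

Atoms can stall the unmodified algorithm. Let the first coordinate of $X$ be a fair bit that determines the class. With positive probability every root draws only this dimension and places all its thresholds at $1$, and then no split is ever valid. The classical remedy is \emph{random tie breaking} \citep{dgl}. Every training or query point receives an independent uniform $\zeta\in[0,1]$, and comparisons in dimension $j$ use the lexicographic order on $(x_j,\zeta)$.

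\begin{corollary}
\label{cor:ties}
With random tie breaking, Theorem~\ref{thm:main} holds for every distribution of $X$. In particular, for the information gain rule and nondecreasing $\beta$, the following are equivalent: the forest is consistent in probability for all distributions; it is consistent almost surely for all distributions; $F<\infty$ or $\beta(d)\to\infty$.
\end{corollary}

Our rate covers geometric schedules such as those in the experiments of \citet{denil13}. With a bounded fringe it also covers $\alpha=\beta=1$.

\begin{theorem}
\label{thm:rate}
Let $X\in[0,1]^D$ and $\|\eta(x)-\eta(x')\|\le\Lambda\|x-x'\|^\nu$, where $0<\nu\le1$. Assume continuous marginals or random tie breaking. Suppose that $\beta(d)\le b_0b^d$ with $b\ge1$, and that either $F<\infty$ or $\alpha(d)\ge a^d$ with $a>1$. Then for every rule and all $t\ge1$,
\[
\E L(g_t^{(M)})-L^*\le Ct^{-\gamma}.
\]
Here $\gamma>0$ depends only on $D,m,\lambda,\nu,a,b$, and $C$ depends on the distribution only through $\Lambda$ and $\nu$.
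\end{theorem}

As in \citet{biau08} and \citet{denil13}, it is enough to treat one tree.

\begin{proposition}
\label{prop:vote}
A plurality vote $g$ of classifiers $g^1,\dots,g^M$ satisfies $L(g)-L^*\le\frac cM\sum_i(L(g^i)-L^*)$.
\end{proposition}

The usual theorem on partitioning rules \citep[Theorem 6.1]{dgl} requires that the voting labels have no influence on the partition. This fails with a single stream. It also fails with two streams and a bounded fringe, since $\hat s$ depends on the estimation labels. We use a direct decomposition instead. Let $\eta(B)$ be the $\mu$-average of $\eta$ over $B$, let $k_t(B)$ be the class that $B$ predicts, and put
\begin{gather*}
\omega(B)=\int_B\|\eta-\eta(B)\|\,d\mu,\qquad
\bias(B)=s(B)-\int_B(1-\max_k\eta^k)\,d\mu,\\
r_t(B)=\P(X\in B,\ Y\ne k_t(B))-s(B),
\end{gather*}
where the probability is over the test point only. A single tree $g_t$ satisfies
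\begin{equation}
\label{eq:decomp}
\begin{gathered}
L(g_t)-L^*=\sum_{\text{leaves }B}\bigl(\bias(B)+r_t(B)\bigr),\\
\bias(B)\le\min\{s(B),\omega(B)\},\qquad r_t(B)\le2\mu(B)\|\hat\eta_t(B)-\eta(B)\|.
\end{gathered}
\end{equation}

The next three propositions assume continuous marginals. The first controls the bias without reference to cell diameters. For a half-space $H=\{x:x_j\le z\}$ let $\Phi_H(A)=\sqrt{\mu(A\cap H)\,\mu(A\setminus H)}$, and write $|A|$ for the depth of $A$.

\begin{proposition}
\label{prop:bias}
Let $\rho=1-e^{-\lambda}/(D(2m+1))$. For every such $H$ and every $d$,
\[
\E\sum_{|A|=d}\Phi_H(A)\le\rho^d .
\]
Moreover, almost surely, if every leaf that is never split has $s(A)=0$, then $\omega(A_t(x))/\mu(A_t(x))\to0$ for $\mu$-almost every $x$.
\end{proposition}

Fix $\varepsilon>0$ and call a leaf $B$ \emph{wrong} at time $t$ if $\|\hat\eta_t(B)-\eta(B)\|>\varepsilon$.

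\begin{proposition}
\label{prop:unbounded}
If $F=\infty$ and (b) or (c) holds, then the total mass of the wrong leaves tends to zero almost surely.
\end{proposition}

The difficulty is that, when $\alpha$ grows slowly, a typical branch can be wrong infinitely often. We show that different branches are rarely wrong at the same time. The expected number of points that a node has seen by time $t$ decays geometrically along a branch, so only a few nodes of each branch matter at that time. Under (c) we must also show that few leaves are new. This uses the fact that each deep node has a fixed chance of never reaching the gain threshold.

\begin{proposition}
\label{prop:bounded}
If $F<\infty$, then almost surely every leaf that is never split has $s(A)=0$, and the total mass of the wrong leaves tends to zero.
\end{proposition}

Here the mechanism is different. Cells of mass about $p$ are split at a rate of order at most $Fp$, so only a small fraction of them have been split recently. The children of the others have had time to collect many points.

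\section{Discussion and Future Work}

We have shown that the online random forest converges almost surely without a density, without stream partitioning and without a growing minimum leaf size. Since no density is needed, one may also append any fixed finite list of linear or quadratic features to $X$. Corollary~\ref{cor:ties} then covers splits on these features.

Several questions remain. The exponent in Theorem~\ref{thm:rate} is small, because the proof allows the rule to choose the worst candidate at every node. It would be valuable to know when information gain does better. We have no rate under condition (c) alone. Finally, our converse holds for each fixed number of trees, and does not address forests whose size grows with time.

\appendix
\section{Proof of Consistency}

\subsection{A note on notation}

Marginals are continuous unless stated otherwise. The constant $C$ may change from line to line. It may depend on $D$, $c$, $\varepsilon$ and the parameters of the algorithm, but not on the distribution, the node or the time.

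Sums over $A$ run over all nodes that ever belong to the tree. Nodes are indexed by their binary addresses, so we can condition term by term. Let $\sigma_A$ be the activation time of $A$. We write $\P_A$ and $\E_A$ for conditioning on the history up to $\sigma_A$, before $A$ draws its dimensions and random bits. Terms that refer to $\sigma_A$ are omitted for nodes that are never activated.

We let the bookkeeping of $A$ continue after it is split. The first $m$ structure points in $A$ after $\sigma_A$ always define candidates, and their statistics are updated forever. The candidate children are indexed by point, dimension and side, so there are at most $2mD$ of them. Terms for dimensions that were not drawn are zero. A candidate child $B$ has creation time $\kappa_B$, before which $N_t(B)=0$. Define
\begin{gather*}
u_B=\frac{\mu(B)}{\mu(A)},\qquad V_A=\min_Bu_B,\qquad R_A(t)=\mu(A)(t-\sigma_A)_+,\\
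W_A=\mu(A)\times(\text{time spent by $A$ in the fringe}).
\end{gather*}

In Sections~\ref{sec:unbounded} and~\ref{sec:main} the points arrive at the jumps of an independent Poisson process of rate one. This leaves the sequence of trees unchanged. Elsewhere they arrive at integer times. The preliminaries hold for both clocks, because they use only the following facts. Start at a stopping time, and consider a set of marked points that is known at that time and has probability $p$. The mean wait for the $n$th point in this set is $n/p$. The number $N$ of such points in the next $y$ time units satisfies $\E N\le py$ and $\E(1+N)^{-1}\le1/(py)$.

\subsection{Preliminaries}

The marginals of $\mu(\cdot\mid A)$ are continuous. Hence, given the drawn dimensions, each $u_B$ is uniform on $(0,1)$ under $\P_A$. All cells therefore have positive mass, and
\begin{equation}
\label{eq:V}
\P_A(V_A<v)\le2mDv,\qquad \E_AV_A\ge v_0:=\frac1{4mD}.
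\end{equation}

\begin{lemma}
\label{lem:mass}
For $0<\xi\le1$ we have $\E\sum_{|A|=d}\mu(A)^{1+\xi}\le(1-\xi v_0)^d$.
\end{lemma}
\begin{proof}
The two children of $A$ satisfy $u_B^{1+\xi}+u_{B'}^{1+\xi}\le(1-V_A)^\xi\le1-\xi V_A$. Apply \eqref{eq:V} and induct on $d$.
\end{proof}

\begin{lemma}
\label{lem:wait}
We have $\P_A(W_A>w)\le C\beta(|A|)/w$. Hence every active leaf is split almost surely, and $\E_AW_A^{1/2}\le C\beta(|A|)^{1/2}$.
\end{lemma}
\begin{proof}
Wait for a structure point in $A$ and take one candidate that it creates, with relative masses $u$ and $1-u$. Wait until each of its children has counted $\beta=\beta(|A|)$ points, and then wait for another structure point. By now $A$ has been split. In units of $1/\mu(A)$, the first and last waits have mean $1/\pi_s$. The middle wait is at most $\Gamma/u+\Gamma'/(1-u)$, where $\Gamma$ and $\Gamma'$ have mean $\beta/\pi_e$ given $u$.

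Given $u$, the variable $\Gamma$ is a sum of $\beta$ rescaled geometric or exponential variables, so $\E[\Gamma^2\mid u]\le2(\beta/\pi_e)^2$. Therefore
\[
\P_A(\Gamma/u>w)\le\int_0^1\min\{1,\,C\beta^2/(uw)^2\}\,du\le C\beta/w .
\]
The same bound holds for $\Gamma'/(1-u)$, and Markov's inequality handles the other two waits.
\end{proof}

Given the history at $\kappa_B$, the labels counted by $B$ are independent with law $\eta(B)$, and they are independent of the process $t\mapsto N_t(B)$. Let $Z_B$ be the last $n$ for which the frequencies of the first $n$ of these labels differ from $\eta(B)$ by more than $\varepsilon$, with $Z_B=0$ if there is none. By Hoeffding's inequality and a union bound, given the same history,
\begin{equation}
\label{eq:Z}
\P(Z_B\ge n)\le Ce^{-2\varepsilon^2n}.
\end{equation}
A wrong leaf $B$ other than the root has $1\le N_t(B)\le Z_B$. We will always sum over all candidate children, so it will not matter how the labels influence the choice among them.

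\begin{lemma}
\label{lem:count}
Let $B$ be a candidate child of $A$, let $t$ be known at time $\sigma_A$, and put $R=R_A(t)$. Then
\[
\P_A(N_t(B)\ge1)\le R,\qquad \E_A\frac{u_B}{1+N_t(B)}\le\frac CR,\qquad \E_A\bigl[u_B\ind{N_t(B)\le Z_B}\bigr]\le\frac CR .
\]
\end{lemma}
\begin{proof}
The first bound holds because $\E_AN_t(B)\le R$. Since $\E_A[\mu(A)(\kappa_B-\sigma_A)]\le m/\pi_s$, the time $\kappa_B$ lies in the first half of $[\sigma_A,t]$ except with probability $2m/(\pi_sR)$. When it does, the conditional mean of $1/(1+N_t(B))$ is at most $2/(\pi_eu_BR)$. This gives the second bound. The third follows from the second and \eqref{eq:Z}, because $e^{-2\varepsilon^2n}\le C/(1+n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vote}}

\begin{proof}
The excess risk of $g$ is the integral of the nonnegative function $\max_k\eta^k(x)-\eta^{g(x)}(x)$. At each $x$, at least $M/c$ of the voters agree with $g(x)$.
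\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
By the Cauchy--Schwarz inequality, any split of $A$ into $B$ and $B'$ has $\Phi_H(B)+\Phi_H(B')\le\Phi_H(A)$. Suppose that $p=\mu(H\mid A)\in(0,1)$. With probability at least $e^{-\lambda}/D$, the only dimension drawn by $A$ is the one that defines $H$. On this event consider a candidate whose left child has relative mass $u$. One of its children lies on a single side of $H$, so
\[
\left(\frac{\Phi_H(B)+\Phi_H(B')}{\Phi_H(A)}\right)^2=
\begin{cases}(p-u)/p&\text{if }u<p,\\(u-p)/(1-p)&\text{if }u>p.\end{cases}
\]
Since $u$ is uniform, the right side is uniform on $(0,1)$, whatever the value of $p$. The $m$ candidates are independent, and the square root of the largest of $m$ uniform variables has mean $2m/(2m+1)$. Thus the children chosen by any rule satisfy $\E_A[\Phi_H(B)+\Phi_H(B')]\le\rho\,\Phi_H(A)$. Induction gives the first claim.

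It follows that almost surely $\sum_{|A|=d}\Phi_H(A)\to0$ for all $H$ with rational threshold. Fix such a realization. Let $\mathcal T$ be the $\sigma$-field on $\R^D$ generated by all the nodes and the $\mu$-null sets. Let $S\in\mathcal T$ be the complement of the union of the leaves that are never split. The nodes of depth $d$ cover $S$, so
\begin{equation}
\label{eq:gini}
\int_S\Bigl|\mathbb I_H-\sum_{|A|=d}\mu(H\mid A)\,\mathbb I_A\Bigr|\,d\mu
\le\sum_{|A|=d}\frac{2\mu(A\cap H)\mu(A\setminus H)}{\mu(A)}\le\sum_{|A|=d}\Phi_H(A).
\end{equation}
Hence $H\cap S\in\mathcal T$. These half-spaces generate the Borel sets, so $\eta\,\mathbb I_S$ is $\mathcal T$-measurable. On a leaf with $s(A)=0$ the function $\eta$ is almost everywhere constant. Under the stated hypothesis, then, $\eta$ is $\mathcal T$-measurable.

The partitions of the tree are nested and generate $\mathcal T$ up to null sets. Apply the martingale convergence theorem to $\eta^k$ and $(\eta^k)^2$. It shows that the variance of $\eta^k$ under $\mu(\cdot\mid A_t(x))$ tends to zero for almost every $x$, which gives the second claim.
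\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbounded}}
\label{sec:unbounded}

Let $F=\infty$ and use the Poisson clock. Every node is split, so the smallest depth of a leaf tends to infinity. The state of the tree is a right continuous step function of time, so we may restrict $t$ to rational values.

The \emph{own data} of $A$ are its dimensions, its random bits and the marked points that fall in it after $\sigma_A$, with their arrival times. Let $\mathcal G_d$ be generated by the own data of the nodes of depth less than $d$, each stopped when that node is split. It determines the cells, activation times and inherited counts at depth $d$. Given $\mathcal G_d$, the own data of the nodes of depth $d$ are independent, and each has the same law as under $\P_A$. This follows by induction. The split time of a node is a stopping time for its own data, and after that time the points in its two children form independent Poisson processes. In this section and in Section~\ref{sec:main} we may therefore read $\E_A$ as conditioning on $\mathcal G_{|A|}$.

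A \emph{profile} is a family of random functions $f_A(t)\in[0,1]$ such that $f_A$ is determined by $\mathcal G_{|A|}$ and the own data of $A$, and every set $\{t:f_A(t)>y\}$ is an interval. For any nonnegative family $f$ put $\bar f_A(t)=\E_Af_A(t)$ and
\[
\load(f)=\lim_{d\to\infty}\ \sup_t\sum_{|A|\ge d}\mu(A)f_A(t).
\]

\begin{lemma}
\label{lem:uniform}
If $f$ is a finite sum of profiles, then $\load(f)=\load(\bar f)$ almost surely.
\end{lemma}
\begin{proof}
Let $\Delta_d=\sup_t|\sum_{|A|=d}\mu(A)(f_A(t)-\bar f_A(t))|$. It is enough to prove $\sum_d\E\Delta_d<\infty$ for a single profile. Symmetrize conditionally on $\mathcal G_d$, using independent signs $\epsilon_A$, and write $f_A$ as an integral of its level sets. This gives
\[
\E\Delta_d\le2\int_0^1\E\sup_t\Bigl|\sum_{|A|=d}\epsilon_A\mu(A)\ind{f_A(t)>y}\Bigr|\,dy .
\]
The indicator of an interval is the difference of the indicators of two right half-lines, possibly empty. Right half-lines are ordered by inclusion. Given everything but the signs, each of the two resulting sums is therefore a partial sum of the variables $\epsilon_A\mu(A)$ in a fixed order. By Doob's inequality its supremum has mean at most $2(\sum_{|A|=d}\mu(A)^2)^{1/2}$. Lemma~\ref{lem:mass} now gives $\E\Delta_d\le8(1-v_0)^{d/2}$.
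\end{proof}

Let $h(r)=\min(r,1/r)^{1/16}$, with $h(0)=0$.

\begin{lemma}
\label{lem:scales}
(i) If $x_A\ge0$ and $x_A/\mu(A)$ is nonincreasing along each branch, then $\sum_A\mu(A)V_Ah(x_A)\le64$.

(ii) Let $f$ be a finite sum of profiles with $\bar f_A(t)\le\delta h(R_A(t))$ for all $t$ and all $A$ beyond some fixed depth. Then $\load(f)\le64\delta/v_0$ almost surely.
\end{lemma}
\begin{proof}
Let $\Psi(r)=\int_0^rh(y)\,dy/y\le32$. A child $B$ of $A$ has $x_B\le(1-V_A)x_A$. Since $V_A\le1/2$, and $h(y)\ge h(r)/2$ for $y\in[r/2,r]$, we get $\Psi(x_A)-\Psi(x_B)\ge V_Ah(x_A)/2$. Sum along the branch containing a point, and integrate over that point, to obtain (i).

For (ii), the family $f'_A(t)=V_Ah(R_A(t))$ is a profile, and $\load(f')\le64$ by (i). By \eqref{eq:V} we have $\bar f\le(\delta/v_0)\bar f'$ beyond the given depth. Apply Lemma~\ref{lem:uniform} to both families.
\end{proof}

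\begin{lemma}
\label{lem:wrong}
Let $k,\ell\ge1$. Almost surely, the upper limit as $t\to\infty$ of the mass of the wrong leaves $B$ with $N_t(B)\ge k$ is at most $Ce^{-\varepsilon^2k}$. For the wrong leaves with $R_B(t)\ge\ell$ it is at most $C\ell^{-1/2}$.
\end{lemma}
\begin{proof}
The two upper limits are bounded by the loads of
\[
f_A(t)=\sum_Bu_B\ind{k\le N_t(B)\le Z_B},\qquad
f'_A(t)=\sum_Bu_B\ind{R_A(t)\ge\ell,\ N_t(B)\le Z_B},
\]
where $B$ runs over the candidate children of $A$. Both are finite sums of profiles. With $R=R_A(t)$, inequality \eqref{eq:Z} and Lemma~\ref{lem:count} give
\[
\bar f_A(t)\le Ce^{-\varepsilon^2k}\sum_B\E_A\frac{u_B\ind{N_t(B)\ge1}}{1+N_t(B)}\le Ce^{-\varepsilon^2k}\min(R,1/R)
\]
and $\bar f'_A(t)\le CR^{-1}\ind{R\ge\ell}\le C\ell^{-1/2}h(R)$. Apply Lemma~\ref{lem:scales}.
\end{proof}

Under (b), for every $k$ all leaves eventually have $N_t(B)\ge k$. Lemma~\ref{lem:wrong} therefore proves the proposition in that case. From now on assume (c).

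Mutual information is uniformly continuous on $2\times c$ probability tables and vanishes on product tables. Choose $\theta\in(0,1)$ so that a table $Q$ has mutual information at most $\tau$ whenever, for some $u\in[0,1]$, it satisfies $|Q(\text{left},k)-uQ(k)|\le3\theta$ for all classes $k$. Call a node \emph{flat} if $\omega(A)\le\theta\mu(A)/c$. Let $G_A$ be the last $n$ such that some candidate has gain above $\tau$ just after the $n$th structure point in $A$ following $\sigma_A$. Put $G_A=0$ if there is none.

\begin{lemma}
\label{lem:gain}
There is a constant $q>0$ such that every flat node satisfies $\P_A(G_A\ge n)\le Ce^{-2\theta^2n}$ and $\P_A(G_A=0)\ge q$.
\end{lemma}
\begin{proof}
Condition on the point that creates a candidate, and let $B$ be its left child. For the empirical table of this candidate, $Q(\text{left},k)-u_BQ(k)$ is the average of
\[
\chi^k=(\ind{X\in B}-u_B)\ind{Y=k}.
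\]
The later structure points in $A$ are independent. For each of them $\chi^k$ lies in an interval of length one, and
\[
|\E\chi^k|=\frac1{\mu(A)}\Bigl|\int_A(\mathbb I_B-u_B)(\eta^k-\eta^k(A))\,d\mu\Bigr|\le\theta/c .
\]
For $n\ge m+1/\theta$ the creating point contributes at most $\theta$ to the average. A gain above $\tau$ at step $n$ then requires that, for some $k$, the average over the later points differ from its mean by more than $\theta$. By Hoeffding's inequality this has probability at most $2ce^{-2\theta^2(n-m)}$. Summing over candidates and steps gives the first bound.

Next choose a class $k^*$ with $\eta^{k^*}(A)\ge1/c$. Condition on the event that the first $n_0$ structure points have label $k^*$, which has probability at least $c^{-n_0}$. The points remain independent and satisfy $|\E\chi^k|\le\theta$. This is all the argument above needs, so the first bound still holds, with $C$ independent of $n_0$. All gains vanish during the first $n_0$ steps. Choose $n_0$ with $Ce^{-2\theta^2n_0}\le1/2$, and take $q=c^{-n_0}/2$.
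\end{proof}

\begin{lemma}
\label{lem:spread}
If $A$ is flat and $R\ge16$, then $\P_A(R-R^{1/4}<W_A\le R)\le CR^{-1/4}$.
\end{lemma}
\begin{proof}
Measure time from $\sigma_A$ in units of $1/\mu(A)$. Except with probability $C/R$, the following three events occur:
\begin{enumerate}
\item at least $\max(m,\pi_sR/4)$ structure points arrive in $A$ by time $R/2$;
\item $G_A<\pi_sR/4$;
\item a structure point arrives in $A$ during $(R-2R^{1/4},R-R^{1/4}]$.
\end{enumerate}
A split during $(R-R^{1/4},R]$ must then be forced, and no split was forced at the point in the third event. So one of at most $2mD+1$ counters reaches its threshold during $(R-2R^{1/4},R]$. This is either the counter of $A$, with threshold $\beta(|A|)$, or that of a candidate child created by time $R/2$, with threshold $\alpha(|A|)$.

Start the counter of $A$ at time $0$ and each other counter at its creation. It then grows as a Poisson process of some rate $p\le1$, and the number $n$ of arrivals it needs is known. After an elapsed time $y$, the density of the $n$th arrival is
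\[
p\,\P(\operatorname{Poisson}(py)=n-1)\le C\sqrt{p/y}.
\]
Throughout our window $y\ge R/4$. Each counter thus reaches its threshold there with probability at most $2R^{1/4}\cdot CR^{-1/2}$.
\end{proof}

\begin{lemma}
\label{lem:young}
For $\ell\ge16$, almost surely $\limsup_t\mu\{x:R_{A_t(x)}(t)<\ell\}\le C\ell^{-1/16}$.
\end{lemma}
\begin{proof}
We show that along a branch $R$ rarely falls steeply in one step, and rarely takes many steps once it is below a fixed level.

\emph{Steep steps.} Call a child $B$ of a flat node $A$ \emph{steep} at time $t$ if
\[
\sigma_B\le t,\qquad R_A(t)\ge\ell,\qquad R_B(t)<R_A(t)^{1/8}.
\]
These times form an interval, since $R_B-R_A^{1/8}$ is convex after $\sigma_B$. So $f_A(t)=\sum_Bu_B\ind{B\text{ is steep at }t}$, summed over the two children, is a sum of two profiles. Write $R=R_A(t)$. A steep child has either $u_B<R^{-1/8}$ or $0\le R-W_A=R_B(t)/u_B<R^{1/4}$. By Lemma~\ref{lem:spread},
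\[
\bar f_A(t)\le CR^{-1/8}\ind{R\ge\ell}\le C\ell^{-1/16}h(R).
\]
Lemma~\ref{lem:scales} gives $\load(f)\le C\ell^{-1/16}$.

\emph{The number of steps.} Fix an integer $n\ge1$ and put $\ell'=\ell^{8^n}$. Let $f'_A(t)$ indicate that $R_A(t)\le\ell'$ and that at least $\beta(|A|+1)$ points have arrived in $A$ during $(\sigma_A,t]$. This is a profile, and Markov's inequality gives
\[
\bar f'_A(t)\le\frac{(\ell')^2}{\beta(|A|+1)}\,h(R_A(t)).
\]
Since $\beta\to\infty$, Lemma~\ref{lem:scales} shows that $\load(f')=0$.

For a node $A$ with parent $A^-$, define the profiles
\[
z_A(t)=\ind{A\text{ is flat},\ \sigma_A\le t,\ R_{A^-}(t)\le\ell'},\qquad z'_A(t)=z_A(t)\ind{G_A=0}.
\]
If $z'_A(t)=1$ and $f'_{A^-}(t)=0$, then $A$ makes no optional split and has counted fewer than $\beta(|A|)$ points. It is therefore a leaf at time $t$. The leaves have total mass one, so $\load(z')\le1+\load(f')=1$. Also $z_A$ is $\mathcal G_{|A|}$-measurable, so $\bar z'\ge qz$ by Lemma~\ref{lem:gain}. Lemma~\ref{lem:uniform} yields $\load(z)\le1/q$, whatever the value of $n$.

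\emph{Conclusion.} Fix $d$, and let $t$ be so large that every node of depth $d$ has been split and has $R_A(t)>\ell'$. Consider a point $x$ whose leaf has $R<\ell$. Suppose that its nodes of depth at least $d$ are flat and that none of their children containing $x$ is steep at time $t$. Along this branch $R$ decreases from above $\ell'$ to below $\ell$, and each value $R\ge\ell$ is followed by a value at least $R^{1/8}$. It therefore visits each of the $n$ intervals $(\ell^{8^i},\ell^{8^{i+1}}]$, $0\le i<n$. The node after each visit has $z_A(t)=1$. The set of these $x$ thus has mass at most $n^{-1}\sum_{|A|\ge d}\mu(A)z_A(t)$.

By Proposition~\ref{prop:bias}, the mass of the points lying in some non-flat node of depth at least $d$ tends to zero as $d\to\infty$. The upper limit in the lemma is hence at most $\load(f)+1/(qn)$. Let $n\to\infty$.
\end{proof}

Lemmas~\ref{lem:wrong} and~\ref{lem:young} bound the upper limit of the mass of the wrong leaves by $C\ell^{-1/16}$. Letting $\ell\to\infty$ through the integers proves Proposition~\ref{prop:unbounded}.\qed

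\subsection{Proof of Proposition~\ref{prop:bounded}}

Let $F<\infty$ and use integer time. The first lemma shows that deep leaves cannot keep a useful leaf out of the fringe.

\begin{lemma}
\label{lem:priority}
For $0<\delta\le1$, the probability that some leaf of depth greater than $d$ ever has $\hat p\ge\delta$ is at most $C\delta^{-3}(1-v_0)^d$.
\end{lemma}
\begin{proof}
Let $B$ be a candidate child of $A$, and put $p=\mu(A)$. Suppose that $B$ is a leaf with $\hat p(B)\ge\delta$ when the tree has received $n$ estimation points since $\kappa_B$. The split was valid, so at least $j_n=\max(2,\lceil\delta n\rceil)$ of these points fell in $A$. The probability that so many of the first $n$ fall in $A$ is at most $\binom n{j_n}p^{j_n}\le(ep/\delta)^{j_n}$.

Each value of $j_n$ occurs for at most $2/\delta$ values of $n$. If $ep/\delta\le1/2$, the union over $n$ therefore has probability at most $4e^2p^2/\delta^3$. Otherwise this bound exceeds one and holds trivially. Sum over $B$ and over $|A|\ge d$, using Lemma~\ref{lem:mass}.
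\end{proof}

Call $A$ \emph{recent} at time $t$ if $\sigma_A\le t<\sigma_A+\mu(A)^{-3/2}$.

\begin{lemma}
\label{lem:recent}
We have $\E\sup_t\sum_{|A|\ge d}\mu(A)\ind{A\text{ is recent at }t}\le C(1-v_0)^{d/6}$.
\end{lemma}
\begin{proof}
Say that $A$ has scale $j\ge0$ if $2^{-j-1}<\mu(A)\le2^{-j}$. For such a node let $J_A$ count the points that land in any active leaf of scale $j$ during the $2^{3(j+1)/2}$ time units after $\sigma_A$. Given the past, each point does so with probability at most $F2^{-j}$. Thus $J_A$ is stochastically dominated by a binomial variable of mean at most $C2^{j/2}$, and $\E_A(F+J_A)^6\le C2^{3j}$.

Consider the nodes of scale $j$ and depth at least $d$ that are recent at time $t$. Let $A$ be the first of them to be activated. At most $F$ of them are still active, and each of the others was split by a distinct point counted in $J_A$. Their total mass is thus at most $2^{-j}(F+J_A)$. If $\Xi_j$ is the supremum of this total mass over $t$, then
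\[
\E\,\Xi_j^6\le\E\sum_{\substack{|A|\ge d\\A\text{ of scale }j}}2^{-6j}(F+J_A)^6
\le C2^{-j}\,\E\sum_{|A|\ge d}\mu(A)^2\le C2^{-j}(1-v_0)^d .
\]
Take sixth roots and sum over $j$.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:bounded})]
The fringe is never empty and every active leaf is split, so there are infinitely many activations. Suppose that a leaf $A$ with $s(A)>0$ is never split. Then it is never activated, and $\hat s(A)\to s(A)$ by the strong law of large numbers. Every leaf activated late enough must have $\hat p\ge\hat s\ge s(A)/2$. However, Lemma~\ref{lem:priority} shows that almost surely, for every rational $\delta>0$, only finitely many leaves ever have $\hat p\ge\delta$. This contradiction proves the first claim.

Call a candidate child $B$ of $A$ \emph{late} if $N_t(B)\le Z_B$ at $t=\sigma_A+\mu(A)^{-3/2}$. By Lemma~\ref{lem:count}, the expected total mass of all late cells is at most $C\,\E\sum_A\mu(A)^{3/2}$, which is finite by Lemma~\ref{lem:mass}. A wrong leaf is late or has a recent parent. Together with Lemma~\ref{lem:recent}, this shows that almost surely the mass of the wrong leaves of depth greater than $d$ tends to zero as $d\to\infty$, uniformly in $t$. There are finitely many nodes of depth at most $d$. The root is eventually split, and each of the others eventually has $N_t(B)>Z_B$. This proves the second claim.
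\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

\begin{proof}[Proof of sufficiency]
If $F=\infty$ every leaf is split. If $F<\infty$, Proposition~\ref{prop:bounded} supplies the hypothesis of Proposition~\ref{prop:bias}. In both cases bounded convergence shows that the sum of $\omega(B)$ over the leaves tends to zero almost surely. By Propositions~\ref{prop:unbounded} and~\ref{prop:bounded}, the upper limit of the sum of $r_t(B)$ over the leaves is at most $2\varepsilon$ for every rational $\varepsilon>0$. Now apply \eqref{eq:decomp} and Proposition~\ref{prop:vote}.
\end{proof}

\begin{proof}[Proof of the converse]
Use one Poisson clock for all trees. Convergence in probability would make the expected excess risk tend to zero on this clock as well. We show that it stays bounded away from zero.

Let $t,\ell\ge1$. Call a leaf $A$ \emph{ready} at time $t$ if $1/\ell\le t\mu(A)\le\ell$ and all its existing candidate children have $u_B\ge\ell^{-2}$. We first bound the expected mass of the leaves of one tree that are not ready. The expected number of nodes at time $t$ is at most $1+2t\le3t$. Leaves with $t\mu(A)<1/\ell$ therefore contribute at most $3/\ell$. By \eqref{eq:V}, leaves with $t\mu(A)\le\ell$ and $V_A<\ell^{-2}$ contribute at most $6mD/\ell$.

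If the leaf of $x$ has $t\mu(A)>\ell$, then so do its ancestors, and the times that these nodes spend in the fringe add up to more than $t$. By subadditivity of the square root,
\[
1\le\sum_{A\ni x,\ t\mu(A)>\ell}\Bigl(\frac{W_A}{t\mu(A)}\Bigr)^{1/2}.
\]
Integrate over $x$ and use Lemma~\ref{lem:wait} with bounded $\beta$. The expected mass of these leaves is at most $C\ell^{-1/4}\,\E\sum_A\mu(A)h(t\mu(A))$. This is at most $C\ell^{-1/4}$ by \eqref{eq:V} and Lemma~\ref{lem:scales}(i).

We can thus fix $\ell$, independent of $t$, so that with probability at least $1/2$ the test point $X$ lies in a ready leaf of every tree. Condition on such an $X$ and such a history up to $t$. Let $U$ be the union of these $M$ leaves. For $K>1$, let $E$ be the event that no point of class $1$ arrives in $U$ during $(t,Kt]$. Since $\mu(U)\le M\ell/t$, its probability is at least $e^{-M\ell K}$. Given $E$, the points in $U$ during this period all have class $2$ and form a Poisson process of spatial intensity $\mu/3$.

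Run one tree on this process, and let $A$ be its ready leaf. Apply the argument of Lemma~\ref{lem:wait} to an existing candidate, or to the next one if none exists. The remaining time until $A$ is split exceeds $w/\mu(A)$ with probability at most $C\ell^2/w$. Future candidates still have uniform relative masses. So for $v\le\ell^{-2}$, both children of $A$ have mass at least $v\mu(A)$ except with probability $2mDv$. The child $B$ containing $X$ is split within a further time $w/\mu(B)$ except with probability $C/w$.

Since $\mu(A)\ge1/(\ell t)$, we can choose $v$, $w$ and then $K$, independently of $t$, $X$ and the history, so that given $E$ both splits occur by time $Kt$ with probability at least $1-1/(2M)$. When they do, the leaf containing $X$ at time $Kt$ began its lifetime after $t$. It has counted at least one point, and all its points have class $2$. Hence all trees predict class $2$ at $X$ with probability at least $e^{-M\ell K}/4$. The expected excess risk at time $Kt$ is at least $e^{-M\ell K}/12$ for every $t\ge1$.
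\end{proof}

\subsection{Proof of Corollary~\ref{cor:ties}}
\label{sec:ties}

\begin{proof}
Map a point $x$ with tie breaker $\zeta$ to the vector with coordinates
\[
\tilde x_j=\mu\{x':x'_j<x_j\}+\zeta\,\mu\{x':x'_j=x_j\}.
\]
This is the distributional transform. Each coordinate of $\tilde X$ is uniform on $[0,1]$, and applying the marginal quantile functions to $\tilde X$ recovers $X$ almost surely \citep{rusch}. The value $\tilde x_j$ is nondecreasing in the lexicographic order on $(x_j,\zeta)$, and ties between transformed points have probability zero. The forest with random tie breaking therefore agrees almost surely with an ordinary forest trained and queried on $\tilde X$. Since $\zeta$ is independent of $(X,Y)$, the pair $(\tilde X,Y)$ has Bayes risk $L^*$. Apply Theorem~\ref{thm:main} to this pair. The equivalence follows because a nondecreasing $\beta$ is bounded or tends to infinity.
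\end{proof}

\section{Proof of the Convergence Rate}

We use integer time, and $C$ may now also depend on $\Lambda$ and $\nu$. Fix $d\ge1$. Call a node \emph{urgent} if $|A|<d$ and $s(A)\ge4^{-d}$. The parent of an urgent node is urgent, and every urgent node is eventually split. Let $T_i$ be the first time by which all urgent nodes of depth less than $i$ have been split, with $T_0=0$.

\begin{lemma}
\label{lem:urgent}
There is a $K\ge\log64$, depending only on $D$, $m$ and $b$, such that $\P(T_d>e^{Kd})\le C2^{-d}$.
\end{lemma}
\begin{proof}
Let $S_i=\sum_{|A|\le i}W_A/\mu(A)$ be the total time spent in the fringe by nodes of depth at most $i$. The candidate children of a node satisfy $\E_A\sum_Bu_B^{-1/2}\le4mD$, so $\E\sum_{|A|=i}\mu(A)^{-1/2}\le(4mD)^i$. Lemma~\ref{lem:wait} then gives $\E S_i^{1/2}\le C(4mD\sqrt b)^i$. With $e^{K_0}=(8mD)^2b$ we obtain
\begin{equation}
\label{eq:S}
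\P(S_i>e^{K_0i})\le C2^{-i}.
\end{equation}
If $F=\infty$, then $T_d\le S_d$ and we are done.

Let $F<\infty$ and put $w=e^{K_0d}\ge64^d$. Call a node \emph{deep} if its depth exceeds $K_1d$. For a large enough integer $K_1$, depending only on $D$, $m$ and $b$, each of the following fails with probability at most $C2^{-d}$.
\begin{enumerate}
\item $S_d\le w$ and $S_{(K_1+2)d}\le e^{K_0(K_1+2)d}$. This is \eqref{eq:S}.
\item No deep leaf ever has $\hat p\ge4^{-d}/2$. This is Lemma~\ref{lem:priority}.
\item No deep node is split within time $w$ of its activation. Such a split needs two points in $A$, which has conditional probability at most $w^2\mu(A)^2$. Sum using Lemma~\ref{lem:mass}.
\item Every urgent node other than the root that has been a leaf for time at least $w$ has $\hat s\ge4^{-d}/2$. For a candidate child $B$, the value $\hat s(B)$ is the least of $c$ empirical frequencies, each with mean at least $s(B)$. Apply Hoeffding's inequality to the number of estimation points in the $w$ time units after $\kappa_B$, and then to these frequencies at all later sample sizes. The failure probability is at most $C16^d\exp(-4^d/C)$ for each of at most $2mD2^d$ candidate children.
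\end{enumerate}

Assume all four statements. Let $i<d$ be a depth at which there is an urgent node. All urgent nodes of depth $i$ exist by time $T_i$. Let $T_i'$ be the last of their activation times. By the first statement, $T_{i+1}\le\max(T_i,T_i'+w)$. Between $T_i+w$ and $T_i'$ an inactive leaf has $\hat s\ge4^{-d}/2$, so no deep leaf is activated. Thus the deep activations during $[T_i,T_{i+1}]$ lie in $[T_i,T_i+w]\cup[T_i',T_i'+w]$.

It follows that all deep activations up to time $T_d$ lie in $2d$ intervals of length $w$. By the third statement, each interval contains at most one deep activation from any given branch. Every node activated by time $T_d$ therefore has depth at most $(K_1+2)d$. The fringe is never empty, so $T_d\le S_{(K_1+2)d}$. Take $K=K_0(K_1+2)$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:rate})]
By Proposition~\ref{prop:vote} it suffices to treat one tree. Take $d=\lfloor K^{-1}\log(t/2)\rfloor$. By enlarging $C$ we may assume $d\ge1$, and then $t\ge64^d$. By Lemmas~\ref{lem:wait} and~\ref{lem:urgent}, except with probability $C2^{-d}$ we have $T_d\le t/2$ and the root has been split by time $t$. We bound the two terms of \eqref{eq:decomp} on this event.

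\emph{Bias.} Leaves of depth less than $d$ are not urgent, so they contribute at most $2^d4^{-d}$. Splitting a cell does not increase the total bias, so the other leaves contribute at most $\sum_{|A|=d}\omega(A)$. If $x$ and $x'$ are drawn independently from $\mu(\cdot\mid A)$, then as in \eqref{eq:gini},
\[
\mu(A)\,\E|x_j-x'_j|=\int_0^1\frac{2\mu(A\cap H_z)\mu(A\setminus H_z)}{\mu(A)}\,dz\le\int_0^1\Phi_{H_z}(A)\,dz,
\]
where $H_z=\{x_j\le z\}$. The H\"older condition, Jensen's inequality and Proposition~\ref{prop:bias} give
\[
\E\sum_{|A|=d}\omega(A)\le\Lambda(D\rho^d)^\nu .
\]
With random tie breaking we work with $\tilde X$ from Section~\ref{sec:ties}. Each $H_z$ is still a coordinate half-space up to a null set, so this bound is unchanged. No other step uses the H\"older condition.

\emph{Estimation.} The sum of $r_t(B)$ over the leaves is at most $\sum_Ar_A$, where
\[
r_A=\sum_Br_t(B)\ind{N_t(B)\ge\alpha(|A|)}
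\]
and $B$ runs over the candidate children of $A$. Condition on the history at $\kappa_B$ and on $N_t(B)=n\ge1$. The mean of $\|\hat\eta_t(B)-\eta(B)\|$ is then at most $n^{-1/2}$. Also $r_t(B)=0$ unless at least half of the labels differ from a fixed best class of $B$. By Markov's inequality this has probability at most $2s(B)/\mu(B)$. Since $r_t(B)\le\mu(B)$ and $s(B)\le s(A)$, Lemma~\ref{lem:count} and Jensen's inequality give
\[
\E_Ar_A\le C\min\bigl\{s(A),\ \mu(A)R_A(t)^{-1/2},\ \mu(A)\alpha(|A|)^{-1/2}\bigr\}.
\]

On our event every node of depth less than $d$ has $s(A)<4^{-d}$ or $\sigma_A\le t/2$. Both properties are known at activation. The nodes of depth less than $d$ that have one of them contribute at most $C2^d(4^{-d}+t^{-1/2})\le C2^{-d}$ in expectation.

It remains to treat $|A|\ge d$. If $\alpha(i)\ge a^i$, these nodes contribute at most $Ca^{-d/2}$. If $F<\infty$, those that are recent at time $t$ contribute at most $C(1-v_0)^{d/6}$ by Lemma~\ref{lem:recent}. Any other node activated by time $t$ has $R_A(t)\ge\mu(A)^{-1/2}$, and hence $\E_Ar_A\le C\mu(A)^{5/4}$. By Lemma~\ref{lem:mass} these contribute at most $C(1-v_0/4)^d$.

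Every term decays exponentially in $d$, at a rate depending only on $D,m,\lambda,\nu$ and $a$. Since $d\ge K^{-1}\log(t/2)-1$, the theorem follows.
\end{proof}

\end{document}
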